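\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Prob}[1]{{\bf Pr}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Predicting Signed Edges on Every Network\\ with an Optimal Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The links of a social network may be friendly or hostile, and one would like to infer their signs from a few unreliable observations. Mitzenmacher and Tsourakakis formalized this task as the recovery of two hidden clusters from pairwise queries, each answered wrongly with probability $q<\frac12$. For constant $q$ they showed that $n^{1+o(1)}$ queries suffice, and $\Theta(n\log n)$ is now known to be the right order. These results assume that every pair of nodes can be queried.

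We determine the number of queries, up to a factor $1+o(1)$, when only the edges of an arbitrary given network can be queried. Let $D=(1-2q)\log\frac{1-q}{q}$. On every network where exact recovery is possible at all, the optimum is the least number of edges that cover each node $\log n/D$ times. Thus bottlenecks and poor expansion cost nothing to first order, and every such regular network needs $(1+o(1))\,n\log n/(2D)$ queries. Our algorithm uses two rounds. It runs in polynomial time once the edge connectivity exceeds a constant multiple of $\log n/(1-2q)^2$. We also determine the optimum for non-adaptive algorithms on every network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A signed graph records which relationships in a population are positive and which are negative. By Harary's theorem \cite{Har53}, a balanced signed graph consists of two camps, with positive edges inside the camps and negative edges between them. Predicting signs in such a graph amounts to finding the camps.

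Mitzenmacher and Tsourakakis \cite{MT16} studied this problem when each queried sign is wrong with probability $q=\frac12-c$. Their main theorem recovers the camps in polynomial time from $\Theta(n\log n\,(2c)^{-\log n/\log\log n})$ queries. The optimal order is $n\log n/c^2$ \cite{HWX16,LMT20,XH22}, and sharp rates are known for uniformly random queries \cite{HWX16} and for adaptive sampling in block models \cite{YP19}. All of these algorithms draw their queries from the set of all pairs. In a social network, however, only pairs that interact have a sign to observe. We remove the assumption that all pairs are available, and we find the optimal leading constant for each network.

\spara{Model.} We are given a simple graph $G=(V,E)$ on $n$ nodes, the \emph{network}. The clusters are described by an unknown $\sigma\in\{\pm1\}^V$ and may have any sizes. Querying an edge $uv\in E$ returns $Y_{uv}=\sigma_u\sigma_v\xi_{uv}$, where the $\xi_e\in\{\pm1\}$ are independent and $\Prob{\xi_e=-1}=q$. Repeating a query returns the same answer. The goal is to output $\sigma$ or $-\sigma$. The model of \cite{MT16} is the case $G=K_n$.

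Write $\delta=2c=1-2q$. We assume that $q$ is known and bounded away from $0$, and that $\delta\ge n^{-o(1)}$. For comparison, the bound of \cite{MT16} exceeds $n^2$ as soon as $\delta<1/\log n$.

We call $G$ (formally, a sequence of networks) \emph{recoverable} if some algorithm that queries all of $E$ succeeds with high probability\footnote{That is, with probability tending to $1$ as $n\to\infty$, abbreviated \emph{whp}. Logarithms are natural.} for every $\sigma$. On other networks no query budget is enough.

\spara{Main result.} A \emph{$b$-cover} of $G$ is a set $H\subseteq E$ with $\deg_H(v)\ge\min\{b,\deg_G(v)\}$ for all $v$. Let $\tau_b(G)$ be the least size of a $b$-cover, and put
\[
D=(1-2q)\log\frac{1-q}{q},\qquad B=-\log\left(2\sqrt{q(1-q)}\right).
\]

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ such that the following holds. Let $G$ be recoverable, let $\tau=\tau_{\log n/D}(G)$, and fix $\e>0$.
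\begin{enumerate}[(i)]
\item An algorithm with two rounds and at most $(1+\e)\tau$ queries recovers the clusters whp. It selects its queries in polynomial time. The whole algorithm runs in polynomial time if $G$ has edge connectivity at least $C_0\log n/\delta^2$, and every such network is recoverable.
\item Let $\sigma$ be uniformly random. For any adaptive algorithm, the probability that it makes at most $(1-\e)\tau$ queries and recovers the clusters tends to $0$.
\end{enumerate}
\end{theorem}

Whether a network is recoverable depends on all of its cuts. By Theorem~\ref{thm:main}, the cost of recovery depends to first order only on the cuts around single nodes, although a minimum cover need not even be connected.

\spara{Non-adaptive queries.} The algorithm of \cite{MT16} chooses all of its queries in advance. Under this restriction the answer has the same form.

\begin{theorem}
\label{thm:non}
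Theorem~\ref{thm:main} holds for non-adaptive algorithms, with one round in place of two and with $\tau=\tau_{\log n/B}(G)$.
\end{theorem}

\begin{corollary}
\label{cor:reg}
On every recoverable regular network, the optimal number of queries is $(1+o(1))\frac{n\log n}{2D}$ with adaptivity and $(1+o(1))\frac{n\log n}{2B}$ without it.
\end{corollary}

For $q=0.1$ these are about $0.28\,n\log n$ and $0.98\,n\log n$, while uniformly random queries on $K_n$ need $1.25\,n\log n$ \cite{HWX16}. Irregular networks can cost up to twice as much as regular ones. For example, the complete bipartite graph with sides $\alpha n\le(1-\alpha)n$, where $\alpha>0$ is fixed, has $\tau_b=(1-\alpha)n\lceil b\rceil$ for the values of $b$ above.

\spara{Roadmap.} The tools we quote are collected in Section~\ref{sec:prelim}. Section~\ref{sec:method} contains the algorithm and all proofs. We discuss earlier work in Section~\ref{sec:related} and open problems in Section~\ref{sec:concl}.

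\section{Theoretical Preliminaries}
\label{sec:prelim}

Put $\ell=\log n$, $\beta=\frac12\log\frac{1-q}{q}$ and $\omega_e=\xi_e-\delta$. Then $D=2\beta\delta$, $\beta=\Theta(\delta)$, and $D,B=\Theta(\delta^2)$. For $x=\pm1$,
\begin{equation}
\label{eq:mgf}
\Prob{\xi_e=x}=\tfrac12e^{\beta x-B},\qquad \E\, e^{-\beta\xi_e}=e^{-B},\qquad \E\, e^{-2\beta\xi_e}=1.
\end{equation}
The complement of a minimum $b$-cover is a maximum subgraph with prescribed upper bounds on its degrees, so it can be found in polynomial time \cite{Gab83}. Adding edges node by node shows that $\tau_b\le n\lceil b\rceil$, and that $\tau_{b'}\le\tau_b+n(b'-b+1)$ for $b'\ge b$.

For a set $S$ of nodes, $\partial S$ is the set of edges leaving it. For a function $f$ on the nodes of a multigraph and an oriented edge $e=uv$, let $\nabla_ef=f_u-f_v$. The \emph{energy} of $f$ is $\En(f)=\sum_e(\nabla_ef)^2$, and $\En_v(f)$ is the part of this sum over the edges at $v$. On a connected multigraph, functions modulo constants form a Euclidean space with squared norm $\En$, which we call the \emph{energy space}. The squared norm of the functional $f\mapsto f_u-f_v$ on this space is the effective resistance between $u$ and $v$.

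\begin{theorem}[Matrix Chernoff and Bernstein bounds {\cite[Theorems 1.1 and 1.4]{Tro12}}]
\label{thm:tropp}
Let $X_i$ be independent symmetric $m\times m$ matrices with $\|X_i\|\le R$. If $X_i\succeq0$ and $\|\sum_i\E X_i\|\le\mu\le t$, then
\begin{equation}
\label{eq:chernoff}
\Prob{\Big\|\sum_iX_i\Big\|\ge t}\le m\,(e\mu/t)^{t/R}.
\end{equation}
If instead $\E X_i=0$ and $\|\sum_i\E X_i^2\|\le\nu$, then the same probability is at most $2m\exp\big(-\frac{t^2/2}{\nu+Rt/3}\big)$.
\end{theorem}

In particular, if vectors $a_e\in\mathbb{R}^m$ satisfy $\|a_e\|^2\le\rho$ and $\sum_ea_ea_e^T\preceq I$, then for $0<t\le1$,
\begin{equation}
\label{eq:bernstein}
\Prob{\Big\|\sum_e\omega_ea_ea_e^T\Big\|\ge t}\le2m\,e^{-t^2/(4\rho)}.
\end{equation}

\begin{theorem}[{\cite[Corollary 3.12 and Remark 3.13]{BvH16}}]
\label{thm:bvh}
Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and at most $2$ in absolute value. If the variances in each row sum to at most $b$, then $\Prob{\|X\|\ge C\sqrt b+t}\le me^{-t^2/C}$ for all $t\ge0$, where $C$ is an absolute constant.
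\end{theorem}

\begin{theorem}[Resistance decomposition \cite{AALO18}]
\label{thm:aalo}
There are an absolute constant $C_1$ and a polynomial time algorithm that partitions the nodes of any multigraph with $k$ nodes and $m\ge1$ edges as follows. At most $m/2$ edges join different parts, and in the subgraph induced by each part all effective resistances are at most $C_1k/m$.
\end{theorem}

We set $C_0=128C_1$ and $\Delta=\lceil C_0\ell/\delta^2\rceil$. A \emph{block} is a connected multigraph with at least two nodes and all effective resistances at most $2C_1/\Delta$. By Theorem~\ref{thm:aalo}, we can find a block inside any multigraph of minimum degree at least $\Delta$.

\section{Proposed Method}
\label{sec:method}

The proof has four steps.

\begin{enumerate}
\item We query a minimum $b$-cover, with $b$ slightly above $\ell/D$. After setting aside a small fraction of its edges, we break it into pieces in which any two \emph{neighborhoods} are at effective resistance $O(b^{-2})$. This uses the fact that $G$ is simple.
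\item A piece may have a tiny spectral gap, and its degrees are in general too low for exact recovery. We show that a penalized semidefinite program nevertheless has a rank-one optimum. From it we obtain, up to an additive constant, the vote that each node would receive if the labels of all its neighbors were known.
\item The nodes with a decisive vote form one group per piece. There are few groups and few undecided nodes, so a cheap second round joins them.
\item For the lower bound, we show that almost every node must take part in nearly $\ell/D$ queries.
\end{enumerate}

A \emph{grouping} is a partition of $V$ into groups, together with labels $\hat\sigma\in\{\pm1\}^V$. It is \emph{correct} if $\hat\sigma_v\sigma_v$ is constant on each group. Algorithm~\ref{alg:main} builds a grouping and passes it to Algorithm~\ref{alg:merge}. We fix $\e\in(0,\frac14)$ and take $n$ large. Implicit constants may depend on $\e$ unless we say otherwise.

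\begin{algorithm}[ht]
\caption{\label{alg:main} Cover-and-Vote$(G,q,\e)$}
\begin{algorithmic}[1]
\STATE $b\leftarrow\lceil(1+3\e)\ell/D\rceil$ and $s\leftarrow\e^2b/216$. Query a minimum $b$-cover $H$.
\STATE Split each node $v$ into $\lceil\deg_H(v)/b\rceil$ copies and distribute its edges of $H$ among them, so that all copies but at most one have degree $b$ and none has more. Call the result $H'$.
\STATE For each $v$ with $\deg_G(v)\ge b$, choose a copy of degree $b$ as its \emph{principal copy}.
\STATE Break $H'$ into pieces (Lemma~\ref{lem:pieces}) and compute the votes in each piece (Lemma~\ref{lem:sdp}).
\STATE Call $v$ \emph{full} if its principal copy has degree at least $(1+2\e)\ell/D$ in a piece. Let $W_v$ be the vote of that copy.
\STATE \emph{Accept} each full $v$ with $|W_v|\ge(1+\e)\ell/(2\beta)$, and set $\hat\sigma_v\leftarrow\mathrm{sign}(W_v)$.
\STATE The accepted nodes of each piece form a group. Every other node of $G$ forms its own group, with label $+1$.
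\RETURN Merge-Groups.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\label{alg:merge} Merge-Groups}
\begin{algorithmic}[1]
\STATE Call an edge \emph{open} if it is unqueried and joins two different groups. The open edges form a multigraph on the groups.
\WHILE{this multigraph has a subgraph of minimum degree at least $\Delta$}
\STATE Starting from no edges, insert open edges one by one until such a subgraph first appears.
\STATE Find a block $J$ in that subgraph, query its edges, and merge its groups (Lemma~\ref{lem:stable}).
\ENDWHILE
\STATE Query all remaining open edges.
\RETURN the labeling, obtained from $\hat\sigma$ by flipping whole groups, that agrees with the most answers on edges between groups.
\end{algorithmic}
\end{algorithm}

The graph $H'$ is simple and has maximum degree at most $b$. It has at most $n+2|H|/b\le3n$ nodes, and each copy inherits the true label of its node. The first three lemmas use only these facts and
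\begin{equation}
\label{eq:scales}
s\le b,\qquad s=\Theta(b),\qquad b=\Theta(\ell/\delta^2)=n^{o(1)}.
\end{equation}

\spara{Finding the pieces.} In a graph without isolated nodes, let $Pf(v)$ be the average of $f$ over the neighbors of $v$. The next proof adapts the sweep over electrical potentials from \cite{AALO18} to currents that enter and leave through whole neighborhoods.

\begin{lemma}
\label{lem:pieces}
In polynomial time we can find node-disjoint connected subgraphs of $H'$, called pieces, that contain all but at most $27sn$ of its edges. Each piece has minimum degree at least $s$. With $P$ and $\En$ taken in the piece, all nodes $u,v$ and all functions $f$ satisfy
\[
|Pf(u)-Pf(v)|^2\le\rho\,\En(f),\qquad\text{where }\rho=\Theta(b^{-2}).
\]
\end{lemma}

\begin{proof}
We apply two rules until neither applies. The first deletes a node of degree less than $s$.

The second concerns a component $U$ of minimum degree at least $s$, with Laplacian $L$. Let $\mu_u$ be the uniform distribution on the neighbors of $u$. For every pair $u,v\in U$, solve $L\psi=\mu_u-\mu_v$ and sort $U$ by $\psi$. If some prefix or suffix $S$ of this order has
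\[
s/2\le|S|\le|U|/2\qquad\text{and}\qquad|\partial S|<s^{5/4}|S|^{3/4},
\]
delete $\partial S$. The pieces are the final components.

The first rule loses fewer than $s$ edges per node. For the second, charge each node of $S$ the amount $s(s/|S|)^{1/4}$. The successive sets in which a node is charged at least halve in size, and all have size at least $s/2$. So its total charge is at most $2^{1/4}s/(1-2^{-1/4})<8s$. At most $9s\cdot3n$ edges are lost.

Now fix a piece $U$ and a pair $u,v$, and list the potentials as $\psi_1\ge\psi_2\ge\cdots$. At the top node, the potential drops along its edges are nonnegative and sum to at most $\max\mu_u\le1/s$. At least half of these drops are at most $2/s^2$. The edges lead to distinct nodes, so
\[
\psi_{\lceil s/2\rceil}\ge\psi_1-2/s^2.
\]

Next let $s/2\le k\le|U|/2$, let $S$ consist of the top $k$ nodes, and put $c_k=|\partial S|\ge s^{5/4}k^{3/4}$. The drops along $\partial S$ sum to $(\mu_u-\mu_v)(S)\le1$, so at least $c_k/2$ of them are at most $2/c_k$. These edges reach at least $c_k/(2b)$ nodes outside $S$. Hence
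\[
\psi_{k+\lceil c_k/(2b)\rceil}\ge\psi_k-2/c_k .
\]
Iterate this step until the index exceeds $|U|/2$. For $K\ge s/2$, there are $O(bK^{1/4}s^{-5/4})$ steps that start in $[K,2K)$, and each lowers the potential by at most $2s^{-5/4}K^{-3/4}$. Summing over $K=2^js/2$ gives a total of $O(b/s^3)=O(b^{-2})$.

Thus more than half of the nodes have potential within $O(b^{-2})$ of the maximum. By symmetry the same holds for the minimum, so $\max\psi-\min\psi=O(b^{-2})$. It follows that $\En(\psi)=\ip{\mu_u-\mu_v}{\psi}=O(b^{-2})$. Finally, $|Pf(u)-Pf(v)|^2=\ip{L\psi}{f}^2\le\En(\psi)\En(f)$.
\end{proof}

\spara{Noise in a piece.} The pieces do not depend on the answers. Fix one, and orient its edges arbitrarily. Call a node \emph{out-bad} if the sum of $\omega_e$ over its outgoing edges exceeds $\delta s/16$ in absolute value, and define \emph{in-bad} likewise. A node is \emph{bad} if it is out-bad or in-bad, and \emph{good} otherwise.

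The out-bad events are mutually independent, and so are the in-bad events. By Hoeffding's inequality and \eqref{eq:scales}, each has probability at most $p=n^{-a}$ for some constant $a>0$. We call $f$ \emph{admissible} if $f_v=Pf(v)$ at every bad node $v$.

\begin{lemma}
\label{lem:noise}
With probability $1-O(n^{-2})$, every node of the piece has $O(1)$ bad neighbors, and every admissible $f$ satisfies
\[
\sum_{v\text{ bad}}\En_v(f)\le O(1/b)\,\En(f)\qquad\text{and}\qquad\sum_e\xi_e(\nabla_ef)^2\ge\Big(\frac34-o(1)\Big)\delta\,\En(f).
\]
\end{lemma}

\begin{proof}
A given node has at least $j$ out-bad neighbors with probability at most $(bp)^j$, which is below $n^{-4}$ for a large constant $j$. The same holds for in-bad neighbors. This proves the first assertion.

For any $f$, put $g=Pf$ and $h=f-g$. The operator $P$ is self-adjoint for the degree-weighted inner product, with spectrum in $[-1,1]$, and $\En$ is the quadratic form of $I-P$. Hence $\En(g)\le\En(f)$. Cauchy--Schwarz gives $\deg(v)h_v^2\le\En_v(f)$, so
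\begin{equation}
\label{eq:h}
\|h\|^2:=\sum_vh_v^2\le2\En(f)/s.
\end{equation}
Let $a_e$ represent the functional $f\mapsto\nabla_eg$ in the energy space, which has dimension at most $3n$. Then $\sum_ea_ea_e^T\preceq I$, and $\|a_e\|^2\le\rho$ by Lemma~\ref{lem:pieces}. Each of the next four estimates holds for all $f$ simultaneously with probability $1-O(n^{-2})$.

\smallskip
(a) The matrices $Q_v=\sum_{e\ni v}a_ea_e^T$ have norm at most $b\rho$, and their sum is at most $2I$. Apply \eqref{eq:chernoff} to the sum of $Q_v$ over out-bad nodes, with $\mu=2p$, $R=b\rho$ and $t=jR$ for a large constant $j$. Here $p/R=n^{-a+o(1)}$. Doing the same for in-bad nodes, we get
\[
\sum_{v\text{ bad}}\En_v(g)\le O(1/b)\,\En(f).
\]

(b) By \eqref{eq:bernstein} with $t=4\sqrt{\rho\ell}=o(\delta)$, we have $|\sum_e\omega_e(\nabla_eg)^2|\le o(\delta)\En(f)$.

\smallskip
(c) Let $w_v^+$ and $w_v^-$ be the sums of $\omega_ea_e$ over the outgoing and incoming edges of $v$. Then
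\[
\sum_e\omega_e\nabla_eg\,\nabla_eh=\sum_vh_v\ip{w_v^+-w_v^-}{f}.
\]
The vectors $w_v^+$ are independent, $\|w_v^+\|^2\le4b^2\rho=O(1)$, and $\sum_v\E\,w_v^+(w_v^+)^T\preceq I$. So \eqref{eq:chernoff} gives $\sum_v\ip{w_v^+}{f}^2\le t\,\En(f)$ with $t=O(\ell/\log\ell)$, and likewise for $w_v^-$. By Cauchy--Schwarz, \eqref{eq:h} and \eqref{eq:scales},
\[
\Big|\sum_e\omega_e\nabla_eg\,\nabla_eh\Big|\le2\sqrt{2t/s}\;\En(f)=o(\delta)\En(f).
\]

(d) Let $A_\omega$ be the adjacency matrix of the piece with weights $\omega_e$. Theorem~\ref{thm:bvh} gives $\|A_\omega\|=O(\sqrt b+\sqrt\ell)=O(\sqrt b)$. Hence $|h^TA_\omega h|\le O(b^{-1/2})\En(f)=o(\delta)\En(f)$.

\smallskip
Now let $f$ be admissible, so that $h$ vanishes on bad nodes. For bad $v$ we have $\En_v(f)\le2\En_v(g)+2\sum_{u\sim v}h_u^2$. Sum over bad $v$, and use (a), \eqref{eq:h} and the bound on bad neighbors. This gives the first inequality.

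For the second, expand
\[
\sum_e\omega_e(\nabla_ef)^2=\sum_e\omega_e(\nabla_eg)^2+2\sum_e\omega_e\nabla_eg\,\nabla_eh-h^TA_\omega h+\sum_vh_v^2\sum_{e\ni v}\omega_e .
\]
The first three terms are $o(\delta)\En(f)$ by (b)--(d). Only good nodes contribute to the last, so its absolute value is at most $(\delta s/8)\|h\|^2\le\delta\En(f)/4$. Since $\xi_e=\delta+\omega_e$, the inequality follows.
\end{proof}

\spara{Computing the votes.} Let $Z_v$ be the sum of $\xi_e$ over the edges at $v$ in its piece. If the labels of its neighbors were known, the vote for $v$ would be $\sum_{u\sim v}Y_{uv}\sigma_u=\sigma_vZ_v$.

\begin{lemma}
\label{lem:sdp}
From the answers in a piece we can compute numbers $W_v$ in polynomial time with the following property. On the event of Lemma~\ref{lem:noise}, there is a sign $\theta\in\{\pm1\}$ such that $|\theta\sigma_vW_v-Z_v|=O(1)$ for every node $v$ of the piece.
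\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of the piece with weights $Y_e$, and let $\eta=\delta s/2$. We solve
\begin{equation}
\label{eq:sdp}
\max\ \ip{A-\eta I}{X}\qquad\text{subject to}\qquad X\succeq0,\quad X_{vv}\le1\ \text{ for all }v.
\end{equation}
We will show that the optimum is unique and has the form $xx^T$. The output is $W=Ax$, and $\theta$ accounts for the choice between $x$ and $-x$. Conjugating by $\mathrm{diag}(\sigma)$, we may assume that $\sigma\equiv1$, so the weights of $A$ are the $\xi_e$.

\emph{The candidate.} Set $x_v=1$ on good nodes. Choose the other coordinates in $[-1,1]$ to maximize $x^T(A-\eta I)x$. At a bad node, first-order optimality gives $(Ax)_v=\lambda_vx_v$ for some $\lambda_v\ge\eta$, with $\lambda_v=\eta$ if $|x_v|<1$. Every node has $O(1)$ bad neighbors, so
\begin{equation}
\label{eq:vote}
|(Ax)_v-Z_v|=O(1)\qquad\text{for all }v.
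\end{equation}
At a good node put $\lambda_v=(Ax)_v\ge\frac78\delta s-O(1)\ge\eta+1$. Then $M=\mathrm{diag}(\lambda)-A$ satisfies $Mx=0$.

\emph{Positivity of $M$.} Take any vector $y$. Let $f$ be the admissible function that equals $y$ on good nodes. This harmonic extension exists because every bad node has a good neighbor. Write $y_v=x_vf_v+r_v$, so that $r$ is supported on bad nodes. From $Mx=0$ we obtain
\[
y^TMy=\sum_{uv}\xi_{uv}x_ux_v(f_u-f_v)^2+2\sum_{v\text{ bad}}r_v\sum_{u\sim v}\xi_{uv}x_u(f_v-f_u)+r^TMr,
\]
where the first sum runs over edges. Put $F=\sum_{v\text{ bad}}\En_v(f)$. The first term is at least $\sum_e\xi_e(\nabla_ef)^2-2F$. The second is at least $-2\|r\|\sqrt{bF}\ge-\frac\eta4\|r\|^2-4bF/\eta$. The third is at least $(\eta-O(1))\|r\|^2\ge\frac\eta2\|r\|^2$, because the bad nodes induce a graph of bounded degree. By Lemma~\ref{lem:noise},
\[
2F+4bF/\eta\le O\big(1/(\delta b)\big)\En(f)=o(\delta)\En(f).
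\]
Using the second inequality of that lemma, we conclude that
\begin{equation}
\label{eq:gap}
y^TMy\ge\frac\delta2\En(f)+\frac\eta4\|r\|^2 .
\end{equation}
So $M\succeq0$, and its kernel is spanned by $x$.

\emph{Optimality.} Every feasible $X$ satisfies
\[
\ip{A-\eta I}{X}=\sum_v(\lambda_v-\eta)X_{vv}-\ip MX\le\sum_v(\lambda_v-\eta),
\]
and $xx^T$ attains equality. Conversely, equality forces $X$ to be a multiple of $xx^T$ with $X_{vv}=1$ on good nodes. Hence $xx^T$ is the unique optimum, and \eqref{eq:vote} gives the claimed bound.

By \eqref{eq:gap}, the second smallest eigenvalue of $M$ is at least $n^{-O(1)}$. Solving \eqref{eq:sdp} to inverse polynomial accuracy therefore determines $\pm W$ to within $1$ in each coordinate.
\end{proof}

\spara{Merging the groups.} We first record a standard consequence of recoverability.

\begin{claim}
\label{cl:cuts}
If $G$ is recoverable, then whp $\sum_{e\in\partial S}\xi_e>0$ for all $\emptyset\ne S\subsetneq V$.
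\end{claim}

\begin{proof}
Take $\sigma$ uniform, and consider an algorithm that reads all answers and fails with probability $\gamma=o(1)$. If some cut has a nonpositive sum, then the true clustering is not the unique most likely one. Whenever the output is not the unique most likely clustering, its posterior probability of being right is at most its posterior probability of being wrong. So the algorithm succeeds in the presence of such a cut with probability at most $\gamma$, and such a cut exists with probability at most $2\gamma$.
\end{proof}

Let $J$ be a multigraph whose nodes are disjoint subsets of $V$ and whose edges are edges of $G$ between them. Call $J$ \emph{stable} if it is connected and $\sum_{e\in J}\xi_e(\nabla_ef)^2\ge\frac\delta2\sum_{e\in J}(\nabla_ef)^2$ for all $f$. Stability survives identifying nodes and dropping loops, since this only restricts $f$. The next lemma is the usual semidefinite certificate for this model \cite{ABBS14}.

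\begin{lemma}
\label{lem:stable}
A block chosen independently of the noise on its edges is stable with probability at least $1-2n^{-3}$. If the grouping is correct and $J$ is a stable multigraph on some of the groups, then the answers on $J$ let us merge those groups correctly in polynomial time.
\end{lemma}

\begin{proof}
For the first statement, apply \eqref{eq:bernstein} to the functionals $\nabla_e$ in the energy space of the block, with $\rho=2C_1/\Delta$ and $t=\delta/2$.

For the second, let $\theta_i$ be the value of $\hat\sigma_v\sigma_v$ on group $i$. An edge $uv$ between groups $i$ and $j$ has $Y_{uv}\hat\sigma_u\hat\sigma_v=\theta_i\theta_j\xi_{uv}$. Maximize $\sum_{uv\in J}Y_{uv}\hat\sigma_u\hat\sigma_v\ip{z_i}{z_j}$ over unit vectors $z_i$, which is a semidefinite program. The objective equals
\[
\sum_{uv\in J}\xi_{uv}-\frac12\sum_{uv\in J}\xi_{uv}\|\theta_iz_i-\theta_jz_j\|^2\le\sum_{uv\in J}\xi_{uv}-\frac\delta4\sum_{uv\in J}\|\theta_iz_i-\theta_jz_j\|^2 .
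\]
The value $\sum_{uv\in J}\xi_{uv}$ is attainable. So every solution within $\delta/4$ of the optimum has $\mathrm{sign}\ip{z_i}{z_j}=\theta_i\theta_j$ on each edge. As $J$ is connected, this aligns all of its groups.
\end{proof}

\begin{lemma}
\label{lem:merge}
Suppose that the grouping is a function of the answers on $H$, and that $k$ groups contain an endpoint of an edge outside $H$. Then Algorithm~\ref{alg:merge} makes at most $\Delta k$ queries, and they can all be computed in polynomial time from $G$, $H$ and the initial partition.

If $G$ is recoverable, the probability that the initial grouping is correct and the output is wrong is $o(1)$. If $G$ is $\Delta$-edge-connected, then it is recoverable, and the last line of the algorithm can be replaced by a polynomial time procedure with the same guarantee.
\end{lemma}

\begin{proof}
In a multigraph with no subgraph of minimum degree at least $\Delta$, any $j$ nodes span at most $(\Delta-1)(j-1)$ edges. This applies just before the last insertion in line 3. So a block on $j$ groups has at most $\Delta(j-1)$ edges, and merging it lowers the number of groups counted in $k$ by $j-1$. The same estimate bounds the cost of line 6 by $\Delta$ times the number of such groups that remain. The total is at most $\Delta k$.

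The answers on a block affect the labels but not the partition. Hence all blocks, and the edges of line 6, are determined by the initial partition. The blocks use only edges outside $H$, so by Lemma~\ref{lem:stable} they are all stable whp. A correct grouping then stays correct.

After line 6, every edge between different groups has been queried. A candidate in the last line differs from $\sigma$ on a union $S$ of groups, and it has $\sum_{e\in\partial S}\xi_e$ fewer agreements than $\sigma$. By Claim~\ref{cl:cuts}, whp the only maximizers are $\pm\sigma$.

Now let $G$ be $\Delta$-edge-connected. Every contraction of $G$ with at least two nodes has minimum degree at least $\Delta$. Start from $G_0=G$, find a block $J_i$ in $G_{i-1}$, and contract it to obtain $G_i$, until one node remains. These blocks depend only on $G$, so whp they are all stable.

In place of the last line, process $J_1,J_2,\ldots$ in order. By induction, before step $i$ each node of $G_{i-1}$ lies inside one group. Identify the nodes of $J_i$ that lie in the same group. The resulting multigraph is stable and all of its edges have been queried, so Lemma~\ref{lem:stable} merges its groups correctly. At the end there is a single correct group. Running this procedure from singleton groups, with all edges queried, shows that $G$ is recoverable.
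\end{proof}

\spara{The lower bound.} The following change of measure is of the kind used in sequential testing \cite{Wal45} and in \cite{YP19}.

\begin{lemma}
\label{lem:lower}
Let $\sigma$ be uniform. For any algorithm, the probability that it succeeds while at least $\e n$ nodes each take part in at most $b'=(1-2\e)\ell/D$ queries is $o(1)$. For non-adaptive algorithms the same holds with $b'=(1-2\e)\ell/B$.
\end{lemma}

\begin{proof}
We may fix the algorithm's coins and assume that it never repeats a query. Let $T_v$ be the sum of $\xi_e$ over the queried edges at $v$. Let $\hat T_v$ be the sum of $Y_{uv}\hat\sigma_u\hat\sigma_v$ over the same edges, where $\hat\sigma$ is the output. Flipping $\hat\sigma_v$ multiplies the likelihood of the transcript by $e^{-2\beta\hat T_v}$. So the posterior probability of success is at most $1/\sum_ve^{-2\beta\hat T_v}$. On success $\hat T_v=T_v$, and therefore, for every $K>0$,
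\begin{equation}
\label{eq:post}
\Prob{\text{success and }\sum_ve^{-2\beta T_v}\ge K}\le1/K.
\end{equation}

For a fixed $v$, the noise values at $v$, in the order queried, form an initial segment of an i.i.d.\ sequence. We have $\delta b'=(1-2\e)\ell/(2\beta)$. By Kolmogorov's inequality, one of the first $b'$ partial sums exceeds $(1-\e)\ell/(2\beta)$ with probability at most $b'(2\beta)^2/(\e\ell)^2=O(1/\ell)$. By Markov's inequality, whp this happens for at most $\e n/2$ nodes. If also $\e n$ nodes have at most $b'$ queries, then $\sum_ve^{-2\beta T_v}\ge\e n^{\e}/2$. Now apply \eqref{eq:post}.

In the non-adaptive case the query graph is fixed. If $\e n$ of its nodes have degree at most $b'$, then $\e n/(b'+1)=n^{1-o(1)}$ of them are pairwise non-adjacent, and their sums $T_v$ are independent. Take one of degree $t$, and let $T$ be a sum of $t$ uniform signs. By \eqref{eq:mgf}, Chebyshev's inequality and symmetry,
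\[
\Prob{T_v\le0}=e^{-Bt}\,\E\big[e^{\beta T}\mathbf 1_{T\le0}\big]\ge\tfrac38e^{-Bt-2\beta\sqrt t}\ge n^{-1+2\e-o(1)}.
\]
So whp at least $n^{\e}$ nodes have $T_v\le0$, and \eqref{eq:post} applies again.
\end{proof}

Apply Lemma~\ref{lem:lower} to the algorithm that queries every edge of a recoverable network. It shows that all but $o(n)$ nodes have degree at least $(1-o(1))\ell/I$, for both $I=D$ and $I=B$. Hence
\begin{equation}
\label{eq:tau}
\tau_{\ell/I}(G)\ge(1-o(1))\frac{n\ell}{2I},\qquad I\in\{D,B\}.
\end{equation}
It is therefore enough to prove both theorems up to an additive error $O(\e n\ell/\delta^2)$, with a constant that does not depend on $\e$, and then to rescale $\e$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) There are at most $3n/s=o(n)$ pieces, so whp the conclusion of Lemma~\ref{lem:sdp} holds in all of them. For a full node $v$, let $Z_v$ refer to its principal copy. If $v$ is accepted with $\hat\sigma_v\ne\theta\sigma_v$, where $\theta$ is the sign of its piece, then $Z_v\le-(1+\e)\ell/(2\beta)+O(1)$. By \eqref{eq:mgf} we have $\E\,e^{-2\beta Z_v}=1$, so this has probability $O(n^{-1-\e})$. The grouping is thus correct whp.

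We now bound the number $k$ in Lemma~\ref{lem:merge}. Both endpoints of an edge outside $H$ have degree more than $b$ in $G$, so both have principal copies. A principal copy that loses at most $\e b/4$ edges in Lemma~\ref{lem:pieces} keeps degree at least $(1+2\e)\ell/D$. So at most $54sn/(\e b/4)=\e n$ nodes with a principal copy fail to be full.

A full node has $\E Z_v\ge(1+2\e)\ell/(2\beta)$. By Hoeffding's inequality, $Z_v\le(1+\e)\ell/(2\beta)+O(1)$ has probability $n^{-\Omega(1)}$. Hence whp only $o(n)$ full nodes are not accepted. Adding one group for each piece gives $k\le2\e n$ whp. The algorithm gives up if this fails.

By Lemma~\ref{lem:merge}, the remaining queries form one round, the output is correct whp, and the running time is as claimed. The number of queries is at most
\[
\tau_b(G)+2\e n\Delta\le\tau_{\ell/D}(G)+n(3\e\ell/D+2)+2\e n\Delta .
\]
Since $\Delta$ does not depend on $\e$, the excess has the required form.

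(ii) By Lemma~\ref{lem:lower}, apart from an event of probability $o(1)$, a successful run leaves fewer than $\e n$ nodes with at most $(1-2\e)\ell/D$ queries. Its queries can then be extended to an $(\ell/D)$-cover by adding at most $3\e n\ell/D+2n$ edges. So it makes at least $\tau-3\e n\ell/D-2n$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Run Algorithm~\ref{alg:main} with $B$ in place of $D$, and accept every full node. The relations \eqref{eq:scales} still hold. A full node is mislabeled only if $Z_v\le O(1)$. By \eqref{eq:mgf}, $\E\,e^{-\beta Z_v}\le n^{-1-2\e}$, so this has probability $O(n^{-1-2\e})$, and the grouping is correct whp.

The partition no longer depends on the answers. By Lemma~\ref{lem:merge}, all queries can therefore be made in one round. The query count and the lower bound follow as in Theorem~\ref{thm:main}, with $B$ in place of $D$ and with the second part of Lemma~\ref{lem:lower}.
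\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
By \eqref{eq:tau}, it suffices to show that $\tau_b\le nb/2+n$ for a $d$-regular network and an integer $b$. This is clear if $d\le b$. Otherwise, Vizing's theorem splits $E$ into $d+1$ matchings. The $b$ largest have between $n(b-1)/2$ and $nb/2$ edges in total, and their union has maximum degree at most $b$. Its degrees fall short of $b$ by at most $n$ in total, so $n$ more edges complete a $b$-cover.
\end{proof}

\section{Related Work}
\label{sec:related}

On the complete graph, Larsen, Mitzenmacher and Tsourakakis \cite{LMT20} improved the bound of \cite{MT16} to $O(n\log n/\delta^2+\log^2n/\delta^6)$. Mazumdar and Saha \cite{MS17} and Peng and Zhang \cite{PZ21} treated more than two clusters. Xia and Huang \cite{XH22} proved the adaptive lower bound $\Omega(n\log n/\delta^2)$. Hajek, Wu and Xu \cite{HWX16} showed that for constant $q$, uniformly random queries have the sharp threshold $n\log n/(2(\sqrt{1-q}-\sqrt q)^2)$.

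Closest to our adaptive bound is the work of Yun and Prouti\`ere \cite{YP19}, who found the optimal error exponent of adaptive sampling in the stochastic block model with all pairs available. Their exponent corresponds to the constant $1/(2D)$ on $K_n$, so we do not claim that value as new. Our contribution is the optimum for every network. Recent papers study pairwise queries in the limit of vanishing error probability \cite{TKVT26} and neighborhood queries in block models \cite{BMOT26}.

On a general network, Abbe, Bandeira, Bracher and Singer \cite{ABBS14} and Chen, Suh and Goldsmith \cite{CSG16} gave conditions for exact recovery, in terms of expansion and cuts, when every edge is observed. Chen, Kamath, Suh and Tse \cite{CKST16} found sharp thresholds for random samples on structured networks such as lines, rings and grids. Cesa-Bianchi, Gentile, Vitale and Zappella \cite{CGVZ12} let the learner choose which edges of a network to query. They bound the number of mispredicted signs rather than the cost of exact recovery.

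Several of our ideas have earlier sources. Kawarabayashi and Thorup \cite{KT19} used the fact that a simple graph of large minimum degree can be contracted to few nodes while keeping its nontrivial minimum cuts. The same phenomenon underlies our cheap second round. Following a global estimate by a local vote is standard in block models \cite{ABH16}, and our acceptance threshold is Wald's \cite{Wal45}. Trace-penalized relaxations with fractional rank-one blocks appear in the work of Zurek and Chen \cite{ZC24}. The main new step here is Lemmas~\ref{lem:noise} and~\ref{lem:sdp}, which show that \eqref{eq:sdp} has rank one below the exact recovery threshold and without a spectral gap assumption.

\section{Conclusion}
\label{sec:concl}

On any network that permits exact recovery, the number of noisy sign queries needed is asymptotically the size of a minimum edge cover of the right multiplicity. The multiplicity is $\log n/B$ for one round and $\log n/D$ for two or more.

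Three questions lie outside our results. First, when the edge connectivity is below $C_0\log n/\delta^2$, our last decoding step is an exhaustive search over the signs of the groups. Second, our analysis of the pieces needs $\delta\ge n^{-o(1)}$, and we do not know whether the formula holds for polynomially small gaps. Third, if repeated queries return independent answers, the network becomes a multigraph. Lemma~\ref{lem:pieces} then no longer applies, and we expect larger cuts to enter the optimum.

\end{document}
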